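\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Testing Hamiltonian locality with few clean qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

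\begin{document}
\maketitle

\begin{abstract}
We study how much purity is needed to test, from time evolution, whether an $n$-qubit Hamiltonian with $\norm H_\op\le1$ is $\eps_1$-close to or $\eps_2$-far from $k$-local in normalized Frobenius norm. With pure input states, the cost is known to be independent of $n$ and $k$. We give each experiment $m$ clean qubits, any number of maximally mixed qubits, and one final measurement. For constants $0\le\eps_1<\eps_2<1$, large $k$ and $n\ge k^3$, we show the following.
\begin{enumerate}
\item \textbf{One clean qubit}: The optimal total evolution time is $2^{\Theta(k)}$ for tolerant testing ($\eps_1>0$) and $2^{\Theta(\sqrt k)}$ for non-tolerant testing ($\eps_1=0$). In contrast, the Pauli hashing tester of Arunachalam, Dutt and Escudero Guti\'errez tests $s$-sparsity with one clean qubit in time $\poly(s)$.
\item \textbf{The threshold}: $O(k\log k)$ clean qubits suffice to test with $O(1)$ queries, and $\Omega(k\log k)$ are necessary even for evolution time $\poly(k)$.
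\item \textbf{The trade-off}: Below the threshold, the logarithm of the optimal time for tolerant testing is $\Theta(k)\,2^{-\Theta(m/k)}$. For non-tolerant testing it is $\Theta(\sqrt k)$ up to $m=\sqrt k$, then $\Theta((k^2/m)^{1/3})$ up to $m=k$, and then $\Theta(k^{1/3})\,2^{-\Theta(m/k)}$.
\end{enumerate}
The lower bounds hold for adaptive algorithms with arbitrary unitary control, time reversal and controlled evolution. The upper bounds are non-adaptive and use one forward evolution per experiment. The main tools are a Gaussian comparison lemma for algorithms with few clean qubits and a two-point inequality in Schatten norms.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
Methods for characterizing a quantum device usually assume that its Hamiltonian
\[
H=\sum_{x\in\F_2^{2n}}\lambda_x\sigma_x
\]
has some structure in the Pauli basis. Two common assumptions are that $H$ is \emph{$k$-local}, so that each term acts on at most $k$ qubits, and that it is \emph{$s$-sparse}, so that there are at most $s$ terms. Bluhm, Caro and Oufkir~\cite{BCO} asked how to test such assumptions from the evolution $U(t)=e^{-iHt}$. Arunachalam, Dutt and Escudero Guti\'errez~\cite{ADE} showed that at constant accuracy, locality can be tolerantly tested with $O(1)$ queries and sparsity with $\poly(s)$ queries. Later work sharpened these bounds~\cite{KL,KK,ELZ,ACCGL}.

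Judged by queries, locality is the easier property. The input states suggest otherwise. The locality tester of~\cite[Theorem 4.1]{ADE} starts from $2n$ qubits in a pure state, and the ancilla-free tester of~\cite{BCO} from $n$. The sparsity tester based on \emph{Pauli hashing}~\cite[Section 5.3]{ADE} only needs the states $(I+\sigma_z)/2^n$. Up to a Clifford circuit, these consist of one pure qubit and $n-1$ maximally mixed ones. Pauli hashing therefore runs in the one-clean-qubit model of Knill and Laflamme~\cite{KnL}, which idealizes systems, such as nuclear spins, that can be controlled well but hardly polarized. It is natural to hope that the locality tester can be improved in the same way, and so we ask:
\begin{center}
\emph{How many clean qubits does it take to test the locality of a Hamiltonian?}
\end{center}

\subsection{Problem statement}
An \emph{$m$-clean experiment} has three steps.
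\begin{enumerate}
\item Prepare a state $\rho$ of the system and an ancilla, of any finite total dimension $D$, with
\begin{equation}\label{eq:clean}
D\Tr[\rho^2]\le 2^m.
\end{equation}
An example is $m$ pure qubits together with any number of maximally mixed ones.
\item Apply a finite sequence of known unitaries and queries. A query is $e^{-itH\otimes F}$, where $t\ge0$ is its duration and $F$ is a known Hermitian contraction on the ancilla. An \emph{ordinary} query has $F=I$. Taking $F=-I$ reverses time, and a projector gives controlled evolution.
\item Perform any measurement with finitely many outcomes, and keep only the outcome.
\end{enumerate}
Measuring must end the experiment, since otherwise it would produce fresh clean qubits. An \emph{$m$-clean algorithm} is a random finite decision tree of such experiments. Its \emph{total evolution time} is the largest sum of query durations along a branch. Distances are in the norm $\norm A_2=(2^{-n}\Tr[A^\dagger A])^{1/2}$.

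\begin{problem}[Locality testing]\label{prob}
Let $H$ be a traceless $n$-qubit Hamiltonian with $\norm H_\op\le1$. With probability at least $2/3$, accept if the distance from $H$ to the $k$-local Hamiltonians is at most $\eps_1$, and reject if it exceeds $\eps_2$.
\end{problem}

Throughout, $0\le\eps_1<\eps_2<1$ are fixed, all constants may depend on them, and $k$ is larger than such a constant. The problem is \emph{tolerant} if $\eps_1>0$.

\subsection{Summary of results}
Table~\ref{tab} gives the cost of Problem~\ref{prob} as a function of the number of clean qubits.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccc}
\toprule
Clean qubits & Non-tolerant & Tolerant\\
\midrule
$1\le m\le\sqrt k$ & $\exp(\Theta(\sqrt k))$ & $\exp(\Theta(k))$\\
$\sqrt k\le m\le k$ & $\exp(\Theta((k^2/m)^{1/3}))$ & $\exp(\Theta(k))$\\
$k\le m\le ck\log k$ & $\exp(\Theta(k^{1/3})\,2^{-\Theta(m/k)})$ & $\exp(\Theta(k)\,2^{-\Theta(m/k)})$\\
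$m\ge Ck\log k$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Optimal total evolution time for constant $\eps_1,\eps_2$, where $c$ is a small constant and $C$ a large one. The upper bounds hold for all $n$, and the lower bounds for $n\ge k^3$.}\label{tab}
\end{table}

We point out four consequences, under the same assumptions.
\begin{enumerate}
\item[$(i)$] The $2n$ clean qubits in the constant-query tester of~\cite{ADE} can be reduced to $O(k\log k)$ and no further. No variant of Pauli hashing that keeps its input states can test locality in time $\poly(k)$.
\item[$(ii)$] Control does not make up for missing purity. The lower bounds cover echo sequences and out-of-time-order correlators, while the upper bounds use one ordinary query per experiment.
\item[$(iii)$] With pure states, tolerance costs only a constant factor at constant accuracy. With $k$ clean qubits, it raises the time from $\exp(\Theta(k^{1/3}))$ to $\exp(\Theta(k))$.
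\item[$(iv)$] Suppose that each system qubit starts in $(I+\delta Z)/2$ and that the ancillas are maximally mixed. Then $D\Tr[\rho^2]=(1+\delta^2)^n$, so time $\poly(k)$ requires polarization $\delta=\Omega(\sqrt{k\log k/n})$.
\end{enumerate}

\subsection{Results}
Let $\bar m$ be the median of $\sqrt k$, $m$ and $k$. For $\gamma>0$, define
\[
E_\gamma(k,m)=2^{-\gamma m/k}\cdot
\begin{cases}
k&\text{if }\eps_1>0,\\
(k^2/\bar m)^{1/3}&\text{if }\eps_1=0.
\end{cases}
\]

\paragraph{Testing.} Our first result is a tester for every number of clean qubits.

\begin{result}
There are constants $c,C>0$ such that, for all $n$ and $m\ge1$, an $m$-clean algorithm solves Problem~\ref{prob} with at most $C\exp(CE_c(k,m))$ queries and total evolution time.
\end{result}

The formal statement is Theorem~\ref{thm:upper}. With $m$ clean qubits we can read $m$ parities of a sample $x$ from the Pauli spectrum of $U(t)$. We use them to hash $x$ into buckets and count the non-zero buckets. This count is the position of a birth-and-death chain after $|x|$ steps. The orthogonal polynomials of the chain give an estimator of $e^{i\alpha|x|}$ of size at most $e^{v\alpha^2}$, as if $|x|$ had been blurred by Gaussian noise of variance about $v$. Undoing the blur costs $\poly(k)e^{O(v)}$ in the tolerant case. In the non-tolerant case a one-sided approximation is enough, and it costs $\poly(k)e^{O(v^{1/3})}$.

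\paragraph{Lower bounds.} Our main result is that only the constants in this bound can be improved.

\begin{result}
There are constants $c,C>0$ such that, for $n\ge k^3$ and $1\le m\le ck\log k$, every $m$-clean algorithm for Problem~\ref{prob} has total evolution time at least $\exp(cE_C(k,m))$.
\end{result}

The formal statement is Theorem~\ref{thm:lower}. We take two Hamiltonians with independent Gaussian coefficients whose variances differ by $r(x)$. We show that an $m$-clean algorithm with time $T$ distinguishes them with advantage at most $2T^22^{m/q}$ times the Schatten $q\to q$ norm of the map $X\mapsto\sum_xr(x)\sigma_xX\sigma_x$. We then construct an $r$ that changes sign at weight $k$ and for which this norm is small. For this we show that attaching a phase to a rarely applied Pauli, of probability $p$, shrinks Schatten $q$-norms by a factor $1-\Omega(p\log q/q)$. The factor $\log q$ is the source of the $\log k$ in the threshold.

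\paragraph{Comparison to previous work.}
With unrestricted states, Kallaugher and Liang~\cite{KL} test locality non-tolerantly in time $O(\eps_2^{-2})$, which is optimal for forward evolution on enough qubits~\cite{ELZ,ACCGL}. Kale and Kallaugher~\cite{KK} give a tolerant tester with time $\widetilde O((\eps_2-\eps_1)^{-2})$ and a lower bound of $\Omega(1/(\eps_2(\eps_2-\eps_1)))$. These testers use pure states of at least $n$ qubits, and these lower bounds are constant at constant accuracy. The exponential testing lower bounds of~\cite{BCO} concern other distances. Oracle lower bounds for few clean qubits are known for other problems~\cite{KnL,JM,Gir}, but we know of none for locality testing.

The threshold $k\log k$ is also the communication complexity of $k$-Hamming distance. Our hashing follows the protocols for that problem~\cite{HSZZ}. The matching classical lower bound is due to Sa\u{g}lam~\cite{Sag}, and our proof does not use it. The reduction of numerical ranges in $L_p$ to two points comes from the theory of symmetric semigroups~\cite{Kri,HKV}. Cube roots arise from a similar balance of frequencies in trace reconstruction~\cite{DOS,NP}. We also use the dual polynomial for OR~\cite{Spa,BT} and the ternary-tree Paulis of~\cite{JKMN}.

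\subsection{Discussion and open questions}
\begin{enumerate}
\item \textbf{Accuracy.} We have not optimized the dependence on $\eps_1$ and $\eps_2$. How does one column of Table~\ref{tab} turn into the other when $\eps_1$ tends to zero with $k$?
\item \textbf{Small systems.} Some lower bound on $n$ is needed, because $2n$ clean qubits always suffice. Is the threshold $\Theta(k\log(n/k))$ for $2k\le n\le k^3$?
\item \textbf{Ancillas and running time.} For $m=1$ our testers use no ancillas and only Pauli measurements. For larger $m$ they may use $n$ ancillas, and we do not bound the classical decoding time. Can the whole trade-off be attained efficiently without ancillas?
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
We identify $\F_2^{2n}$ with $(\F_2^2)^n$. The Hermitian Pauli operator labelled by $x$ is $\sigma_x$, and its weight $|x|$ is the number of $i$ with $x_i\ne0$. The symplectic form is given by $\sigma_x\sigma_z=(-1)^{[x,z]}\sigma_z\sigma_x$. For $A=\sum_x\widehat A_x\sigma_x$, let $A_{>k}=\sum_{|x|>k}\widehat A_x\sigma_x$. The distance in Problem~\ref{prob} is $\norm{H_{>k}}_2$. Unnormalized Schatten norms are written $\norm\cdot_{S_q}$, and $\log$ is in base $2$. The positive and negative parts of a real function $r$ are $r^+$ and $r^-$, so that $r=r^+-r^-$.

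Let $r:\F_2^{2n}\to\mathbb C$ and $2\le q<\infty$. We define $\norm r_{(q)}$ as the least constant such that
\[
\Big\lVert\sum_xr(x)\,\sigma_xX\sigma_x\Big\rVert_{S_q}\le\norm r_{(q)}\norm X_{S_q}
\]
for all finite-dimensional $\mathcal K,\mathcal K'$ and all linear $X:\mathbb C^{2^n}\otimes\mathcal K\to\mathbb C^{2^n}\otimes\mathcal K'$. Here $\sigma_x$ acts on the first factor. This is a norm, it is at most $\norm r_1=\sum_x|r(x)|$, and it is submultiplicative under convolution.

\subsection{Necessary subroutines}
Let $\norm H_\op\le1$ and $U=U(t)$. Then $\norm{U-I}_\op\le t$ and $\norm{U-I+itH}_\op\le t^2/2$. As in~\cite{ADE}, this gives
\begin{equation}\label{eq:taylor}
\sum_{x\ne0}|\widehat U_x|^2\le t^2,\qquad
\big|\,\norm{U_{>k}}_2-t\norm{H_{>k}}_2\,\big|\le t^2/2.
\end{equation}
An \emph{$(m,B)$-estimator} is a random pair consisting of a linear map $\Lambda:\F_2^{2n}\to\F_2^m$ and a function $\Psi:\F_2^m\to[-B,B]$. Its \emph{mean} is the function $\phi(x)=\E\,\Psi(\Lambda x)$.

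\begin{fact}\label{fact:est}
Suppose that there is an $(m,B)$-estimator with mean $\phi$.
\begin{enumerate}
\item[$(a)$] An $m$-clean experiment with one use of a unitary $U$ produces a number in $[-B,B]$ with expectation $\sum_x|\widehat U_x|^2\phi(x)$. If $m=1$, it needs no ancilla.
\item[$(b)$] There is a $(1,2^mB)$-estimator with the same mean.
\end{enumerate}
\end{fact}
\begin{proof}
For $(a)$, prepare the uniform mixture of the Bell states $(\sigma_y\otimes I)\ket{\mathrm{EPR}}^{\otimes n}$ with $y\in\ker\Lambda$. It has $D\Tr[\rho^2]=4^n/|\ker\Lambda|\le2^m$. Apply $U\otimes I$ and measure in the Bell basis. From the state labelled $y$, the outcome is $y+x$ with probability $|\widehat U_x|^2$, and $\Lambda(y+x)=\Lambda x$. Output $\Psi$ of this value.

If $m=1$, then $\Lambda x=[x,z]$ for some $z$, which we may assume is non-zero. Prepare $(I+\sigma_z)/2^n$, apply $U$ and measure $\sigma_z$. The outcome has expectation $\sum_x|\widehat U_x|^2(-1)^{[x,z]}$, so it is distributed as $(-1)^{\Lambda x}$.

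For $(b)$, write $\Psi(y)=\sum_uc_u(-1)^{u\cdot y}$, where $|c_u|\le B$. Choose $u\in\F_2^m$ uniformly and output $2^mc_u(-1)^{u\cdot\Lambda x}$.
\end{proof}

\subsection{Concentration inequalities}
Besides the inequalities of Hoeffding and Chebyshev, we use two standard tail bounds.
\begin{fact}\label{fact:tails}
If $Y$ is binomial and $u\ge6\,\E Y$, then $\Pr[Y\ge u]\le2^{-u}$. If $Y$ is a sum of $R$ independent squared standard Gaussians and $0<\eta<1$, then $\Pr[Y>(1+\eta)R]\le e^{-R\eta^2/8}$.
\end{fact}

\section{Technical results}
The first two lemmas of this section are used for the lower bounds, and the third for the testers.

\subsection{Structural lemma for algorithms with few clean qubits}
\begin{lemma}\label{lem:compare}
Let $r:\F_2^{2n}\to\R$, and let $H^\pm=\sum_x\sqrt{r^\pm(x)}\,g_x^\pm\sigma_x$ for independent standard Gaussians $g^\pm_x$. Let $a(H)$ be the acceptance probability of an $m$-clean algorithm with total evolution time at most $T$. Then, for every $2\le q<\infty$,
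\[
|\E\,a(H^+)-\E\,a(H^-)|\le2T^2\,2^{m/q}\norm r_{(q)}.
\]
\end{lemma}
\begin{proof}
By averaging, we may fix the decision tree. Then $a$ is a smooth function on all Hermitian $H$, with bounded first and second derivatives. Write
\[
\partial_x=\partial/\partial\lambda_x,\qquad\mathcal L=\sum_xr(x)\partial_x^2,\qquad\Delta=2^{m/q}\norm r_{(q)}.
\]
For $H_s=\sqrt s\,H^++\sqrt{1-s}\,H^-$, Gaussian integration by parts gives $\frac{d}{ds}\E\,a(H_s)=\frac12\E\,\mathcal La(H_s)$. It is therefore enough to show that $|\mathcal La|\le4T^2\Delta$ everywhere.

\textbf{A trace inequality.} Let $\rho$ be a state on a space $\mathcal D$ that satisfies~\eqref{eq:clean}, and let $\mathcal D'$ be any space with a distinguished $n$-qubit factor. We claim that for all contractions $A:\mathcal D\to\mathcal D'$, $B:\mathcal D\to\mathcal D$ and $B':\mathcal D'\to\mathcal D$,
\begin{equation}\label{eq:trace}
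\Big|\sum_xr(x)\Tr[\sigma_xA\sigma_xB\rho B']\Big|\le\Delta.
\end{equation}
Let $q'=q/(q-1)\le2$. By H\"older's inequality, the left side is at most $\norm r_{(q)}\norm A_{S_q}\norm\rho_{S_{q'}}$. The rank of $A$ is at most $D$, so $\norm A_{S_q}\le D^{1/q}$. Jensen's inequality gives $\Tr[\rho^{q'}]\le(\Tr[\rho^2])^{q'-1}$, so $\norm\rho_{S_{q'}}\le(\Tr[\rho^2])^{1/q}$. This proves~\eqref{eq:trace}.

\textbf{The induction.} We prove two statements at every $H$, by induction on the depth of the tree:
\begin{enumerate}
\item[$(i)$] $\partial_xa=\Tr[\sigma_xG]$ for all $x$, for some $n$-qubit operator $G$ with $\norm G_{S_1}\le2T$;
\item[$(ii)$] $|\mathcal La|\le4T^2\Delta$.
\end{enumerate}
Both are trivial at a leaf. Otherwise, let the first experiment have state $\rho$, overall unitary $W=W(H)$, total duration $t$ and POVM $\{M_o\}$. Let $P_o=\Tr[M_oW\rho W^\dagger]$, and let $a_o$ be the acceptance probability after outcome $o$. Then $a=\sum_oP_oa_o$, and each $a_o$ satisfies $(i)$ and $(ii)$ with $T-t$ in place of $T$. By Duhamel's formula,
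\[
\partial_xW=\int_0^tA_s\sigma_xB_s\,ds,\qquad
\partial_x^2W=\int_0^t\!\!\int_0^tA_{s,s'}\sigma_xB_{s,s'}\sigma_xC_{s,s'}\,ds\,ds',
\]
where all the factors other than $\sigma_x$ are contractions that do not depend on $x$. Let $M=\sum_oa_oM_o$, so that $0\le M\le I$. We have
\[
\partial_xa=2\re\Tr[M(\partial_xW)\rho W^\dagger]+\sum_oP_o\,\partial_xa_o.
\]
Partial traces do not increase the trace norm, so the first term is $\Tr[\sigma_xG']$ with $\norm{G'}_{S_1}\le2t$. This gives $(i)$.

For $(ii)$, the product rule gives
\begin{equation}\label{eq:three}
\mathcal La=\sum_oa_o\,\mathcal LP_o+2\sum_{o,x}r(x)\,\partial_xP_o\,\partial_xa_o+\sum_oP_o\,\mathcal La_o.
\end{equation}
The last term is at most $4(T-t)^2\Delta$ in absolute value. For the first term,
\[
\sum_oa_o\partial_x^2P_o=2\re\Tr[M(\partial_x^2W)\rho W^\dagger]+2\Tr[M(\partial_xW)\rho(\partial_xW)^\dagger].
\]
By cyclicity, each of these traces is an integral over $[0,t]^2$ of traces of the form in~\eqref{eq:trace}. The first term is thus at most $4t^2\Delta$ in absolute value.

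The middle term of~\eqref{eq:three} is
\[
4\re\int_0^t\sum_xr(x)\sum_o\Tr[\sigma_xG_o]\,\Tr[M_oA_s\sigma_xB_s\rho W^\dagger]\,ds,
\]
where $\norm{G_o}_{S_1}\le2(T-t)$. It is real-linear in the tuple $(G_o)_o$. By convexity, it suffices to bound it when each $G_o$ equals $2(T-t)\ket{\phi_o}\bra{\chi_o}$ for unit vectors $\phi_o,\chi_o$. Define the isometry
\[
V_\phi=\sum_o\ket{\phi_o}\otimes\ket o\otimes\sqrt{M_o},
\]
and define $V_\chi$ in the same way. With $\sigma_x$ acting on the new first factor, $V_\chi^\dagger\sigma_xV_\phi=\sum_o\bra{\chi_o}\sigma_x\ket{\phi_o}M_o$. The sum over $o$ therefore equals
\[
2(T-t)\Tr\big[\sigma_x(V_\phi A_s)\sigma_xB_s\rho\,W^\dagger V_\chi^\dagger\big].
\]
By~\eqref{eq:trace}, the middle term is at most $8t(T-t)\Delta$ in absolute value. The three bounds add up to $4T^2\Delta$.
\end{proof}

\subsection{Structural lemma for Pauli conjugations}
Let $\delta_x$ denote the point mass at $x$.
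\begin{lemma}\label{lem:twopoint}
Suppose that $q\sin^2\alpha\ge Q\ge16$ and $0<p\le1/(512q)$. Then, for every $x\in\F_2^{2n}$,
\[
\norm{(1-p)\delta_0+pe^{i\alpha}\delta_x}_{(q)}\le Q^{-p/(256q)}.
\]
\end{lemma}
\begin{proof}
Let $\omega=e^{i\alpha}$ and $\kappa=\ln Q/(64q)$. We first show that, for all $a,b\ge0$,
\begin{equation}\label{eq:scalar}
|\omega a^{q-1}b+\bar\omega ab^{q-1}|\le(1-\kappa)(a^q+b^q).
\end{equation}
By symmetry and homogeneity we may take $a=1\ge b$. With $y=b^q$,
\[
(1+y)^2-|\omega b+\bar\omega b^{q-1}|^2=(1-b^2)(1-b^{2q-2})+4y\sin^2\alpha.
\]
If $y\ge Q^{-1/2}$, the second summand is at least $4\sqrt Q/q$. If $y<Q^{-1/2}$, then $1-b^{2q-2}\ge1-y\ge3/4$, and $1-b^2\ge1-Q^{-1/q}\ge\ln Q/(2q)$ because $\ln Q\le q$. In both cases the right side is at least $\ln Q/(8q)\ge2\kappa(1+y)^2$. This proves~\eqref{eq:scalar}.

Now let $X=\sum_is_i\ket{u_i}\bra{v_i}$ be a singular value decomposition with $\norm X_{S_q}=1$. Let $Y=\sum_is_i^{q-1}\ket{u_i}\bra{v_i}$, which has norm $1$ in the dual Schatten norm and satisfies $\Tr[Y^\dagger X]=1$. Put $c_{ij}=\bra{u_i}\sigma_x\ket{u_j}\bra{v_j}\sigma_x\ket{v_i}$. Then $c_{ji}=\overline{c_{ij}}$, and $\sum_j|c_{ij}|\le1$ by Cauchy--Schwarz. Symmetrizing in $i,j$ and using~\eqref{eq:scalar},
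\begin{align*}
\re\big(\omega\Tr[Y^\dagger\sigma_xX\sigma_x]\big)
&=\frac12\sum_{i,j}\re\big(c_{ij}(\omega s_i^{q-1}s_j+\bar\omega s_is_j^{q-1})\big)\\
&\le\frac{1-\kappa}2\sum_{i,j}|c_{ij}|(s_i^q+s_j^q)\le1-\kappa.
\end{align*}
Let $\mathcal AX=X-\omega\sigma_xX\sigma_x$. Pairing with $Y$ shows that $\norm{(1+p\mathcal A)X}_{S_q}\ge(1+p\kappa)\norm X_{S_q}$, and by scaling this holds for every $X$. Apply it to $(1-p\mathcal A)X$. Since $\mathcal A$ has norm at most $2$,
\[
(1+p\kappa)\norm{(1-p\mathcal A)X}_{S_q}\le\norm{(1-p^2\mathcal A^2)X}_{S_q}\le(1+4p^2)\norm X_{S_q}.
\]
The map $1-p\mathcal A$ is the one in the statement. Finally $p\le\kappa/16$, so
\[
\frac{1+4p^2}{1+p\kappa}\le e^{4p^2-p\kappa/2}\le e^{-p\kappa/4}=Q^{-p/(256q)}.\qedhere
\]
\end{proof}

\subsection{Subroutine for estimating functions of the weight}
Algorithm~\ref{alg:sketch} describes an estimator. Everything that it records is linear in $x$.

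\begin{algorithm}[H]
\caption{Weight sketch of $x\in(\F_2^2)^n$}\label{alg:sketch}
\textbf{Input:} Integers $1\le J\le12k$ and $N\ge36J$, a function $\Psi:\{0,\dots,J\}\to\R$, a number $A$
\begin{algorithmic}[1]
\State Start with $N$ buckets $y=0\in(\F_2^2)^N$, and set $p=J/(12k)$.
\State For each $i\in[n]$ independently, with probability $p$, add $G_ix_i$ to a uniformly random bucket, where $G_i\in\mathrm{GL}_2(\F_2)$ is uniformly random.
\State Record $\Lambda_0y$, for a fixed linear map $\Lambda_0$ that is injective on the vectors with at most $J$ non-zero buckets.
\State Find the preimage of $\Lambda_0y$ among those vectors, and let $j$ be its number of non-zero buckets. If there is no such preimage, let $j=0$.
\State Record $O(J)$ independent parities $[x,z]$. Each $z_i$ is independently uniform in $\F_2^2$ with probability $1/(2k)$, and is $0$ otherwise.
\State Call $x$ \emph{light} if the average of the signs $(-1)^{[x,z]}$ is at least $(\beta+\beta^2)/2$, where $\beta=(1-\frac1{2k})^k$.
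\end{algorithmic}
\textbf{Output:} $\Psi(j)$ if $x$ is light, and $A$ otherwise
\end{algorithm}

At most $(3eN/(2J))^{2J}$ vectors have at most $2J$ non-zero buckets. With positive probability, a random linear map with $O(J\log(N/J))$ output bits annihilates none of the non-zero ones, so it can serve as $\Lambda_0$. The signs in Line 6 have mean $(1-\frac1{2k})^{|x|}$, and $\beta-\beta^2\ge1/5$. By Hoeffding's inequality, $O(J)$ parities ensure that, except with probability $2^{-J}$, $x$ is called light if $|x|\le k$ and is not called light if $|x|>2k$. In total the sketch records at most $C_0J\log(N/J)$ bits, for an absolute constant $C_0$.

\begin{lemma}\label{lem:sketch}
Let $1\le J\le12k$ and $N\ge36J$. Let $v=288k^2/J$; if $J=12k$, one may instead take $v=72k\sqrt{J/N}$. Let $\varphi(w)=\sum_\alpha c_\alpha e^{i\alpha w}$ be a finite sum with real frequencies that is real on the integers. Let $B\ge\sum_\alpha|c_\alpha|e^{v\alpha^2}$ and $0\le A\le B$. Then there is a $(\lfloor C_0J\log(N/J)\rfloor,B)$-estimator whose mean at $x$ is within $4B2^{-J}$ of
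\begin{itemize}
\item $\varphi(|x|)$, if $|x|\le k$;
\item a convex combination of $\varphi(|x|)$ and $A$, if $k<|x|\le2k$;
\item $A$, if $|x|>2k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w=|x|$, and process the non-zero coordinates of $x$ one at a time in Line 2. Let $j_u$ be the number of non-zero buckets after $u$ of them. This is a Markov chain that starts at $0$ and has transition matrix $(1-p)I+pP$, where
\[
P(j,j+1)=1-\frac jN,\qquad P(j,j)=\frac{2j}{3N},\qquad P(j,j-1)=\frac j{3N}.
\]
Following Karlin and McGregor~\cite{KM}, define polynomials $\psi_0=1,\psi_1,\dots,\psi_J$ by
\[
\sum_{j'}P(j,j')\psi_{j'}(\zeta)=\zeta\psi_j(\zeta)\qquad(0\le j<J).
\]
Then $\psi_j(1)=1$, and $\psi_j$ is proportional to the characteristic polynomial of the leading $j\times j$ block of $P$. That block is similar to a real symmetric tridiagonal matrix with diagonal entries in $[0,J/N]$ and off-diagonal entries in $[0,\sqrt{J/N}]$. Hence the roots $\zeta_1,\dots,\zeta_j$ of $\psi_j$ are real, with $|\zeta_l|\le\theta:=3\sqrt{J/N}\le1/2$.

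\textbf{Size.} Let $\omega=e^{i\alpha}$ and define
\[
\Psi_\alpha(j)=\psi_j\Big(1+\frac{\omega-1}p\Big)=\prod_{l=1}^j\big(1+b_l(\omega-1)\big),\qquad b_l=\frac1{p(1-\zeta_l)}.
\]
We have $|1+b(\omega-1)|^2=1+2b(b-1)(1-\cos\alpha)$. Always $b_l(b_l-1)\le4/p^2$, and if $p=1$ then $b_l(b_l-1)\le4\theta$. So $|\Psi_\alpha(j)|\le e^{v\alpha^2}$ holds with $v=2J/p^2$, and also with $v=2J\theta$ if $p=1$. These are the two values in the statement.

\textbf{Bias.} Let $w\le2k$, let $\tau$ be the first time that the chain reaches $J$, and let $u=\min(w,\tau)$. Until time $\tau$, the process $\omega^{-s}\Psi_\alpha(j_s)$ is a martingale. Therefore $\omega^w=\E[\omega^{w-u}\Psi_\alpha(j_u)]$. If $\tau>w$, the variable in this expectation equals $\Psi_\alpha(j)$ for the number $j$ found in Line 4. If $\tau\le w$, at least $J$ of the $w$ coordinates were added to buckets. Since $pw\le J/6$, this has probability at most $2^{-J}$ by Fact~\ref{fact:tails}. Thus
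\[
|\E\,\Psi_\alpha(j)-\omega^w|\le2e^{v\alpha^2}2^{-J}.
\]
Run Algorithm~\ref{alg:sketch} with $\Psi=\re\sum_\alpha c_\alpha\Psi_\alpha$. Then $|\Psi|\le B$, and $|\E\,\Psi(j)-\varphi(w)|\le2B2^{-J}$ for $w\le2k$. The test in Line 6 is independent of $j$. Its error changes the mean by at most $2B2^{-J}$ when $w\le k$ or $w>2k$.
\end{proof}

\section{Testing with few clean qubits}
All our testers have the following form.

\begin{algorithm}[H]
\caption{Locality tester with $m$ clean qubits}\label{alg:test}
\textbf{Input:} Access to $U(t)$, an $(m,B)$-estimator, a time $t\le1$, a number of repetitions, a threshold
\begin{algorithmic}[1]
\State Repeat the experiment of Fact~\ref{fact:est}$(a)$ independently with $U=U(t)$.
\State Compute the average of the outputs.
\end{algorithmic}
\textbf{Output:} Accept if the average is below the threshold, and reject otherwise
\end{algorithm}

\begin{theorem}\label{thm:upper}
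Fix $0\le\eps_1<\eps_2<1$. There are $c,C,k_0>0$ such that, for all $k\ge k_0$, all $n$ and all $m\ge1$, Algorithm~\ref{alg:test} with suitable inputs solves Problem~\ref{prob} with at most $C\exp(CE_c(k,m))$ non-adaptive $m$-clean experiments. Each makes one ordinary query of duration at most $1$. If $m\ge Ck\log k$, then $O(1)$ experiments suffice.
\end{theorem}
\begin{proof}
\textbf{Tolerant testing.} Let $t=(\eps_2-\eps_1)/2$. By~\eqref{eq:taylor}, $\norm{U_{>k}}_2$ is at most $t\eps_1+t^2/2$ in the close case and at least $t\eps_2-t^2/2$ in the far case. These bounds differ by $t^2$, so their squares differ by at least $t^4$. It is thus enough to find an $(m,B)$-estimator whose mean is everywhere within $t^4/4$ of the indicator $\mathbf 1[|x|>k]$. Then $O(B^2)$ repetitions suffice, by Hoeffding's inequality.

Let $\varphi$ be the function of period $2k+1$ that equals $\mathbf 1[w>k]$ on $\{0,\dots,2k\}$. Its Fourier expansion has $2k+1$ terms, with $|c_\alpha|\le1$ and $|\alpha|\le\pi$. Apply Lemma~\ref{lem:sketch} with $A=1$, $J=12k$ and $N=bJ$, for an integer $b\ge b_0:=10^6$. We may take
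\[
B=(2k+1)\exp(72\pi^2k/\sqrt b),
\]
and the bias $4B2^{-12k}$ tends to $0$. Let $C_1=12C_0\log b_0$. If $m\ge C_1k$, choose
\begin{equation}\label{eq:b}
b=\lfloor2^{m/(12C_0k)}\rfloor.
\end{equation}
If $m<C_1k$, choose $b=b_0$ and apply Fact~\ref{fact:est}$(b)$, which gives a $(1,2^{O(k)})$-estimator. In both cases the cost is $\poly(k)\exp(O(k2^{-cm/k}))$ for a constant $c>0$.

\textbf{Constantly many queries.} Run Algorithm~\ref{alg:sketch} with $J=12k$, $N=k^3$, $A=1$ and $\Psi(j)=\mathbf 1[j>k]$. It records at most $C_2k\log k$ bits, for a constant $C_2$. If $|x|\le2k$, then $j=|x|$ unless two non-zero coordinates share a bucket, which has probability at most $2/k$. The mean is therefore within $o(1)$ of $\mathbf 1[|x|>k]$, and $B=1$. The argument above gives a tester with $O(1)$ experiments, also when $\eps_1=0$.

\textbf{Non-tolerant testing.} Let $C_3$ be a large constant, and assume first that $m\ge C_3\sqrt k$. We choose the parameters of Lemma~\ref{lem:sketch} as follows.
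\begin{itemize}
\item If $m\ge C_1k$, take $J=12k$, $N=bJ$ and $v=72k/\sqrt b$, with $b$ as in~\eqref{eq:b}.
\item Otherwise, take $J=\min\{12k,\lfloor m/(6C_0)\rfloor\}$, $N=36J$ and $v=288k^2/J$.
\end{itemize}
In both cases the sketch has at most $m$ bits. Let $L=\lceil v^{1/3}\rceil$. Then $L=O(1+E_c(k,m))$ for a constant $c>0$, and $L\le\sqrt k$ when $C_3$ and $k$ are large.

Let $d=\lceil k/L^2\rceil\le2k/L^2$, and define
\[
g(u)=\int_0^u\frac{\sin^2(ds)}{d\sin^2s}\cos s\;\mathrm ds.
\]
The fraction is the Fej\'er kernel $\sum_{|j|<d}(1-|j|/d)e^{2ijs}$. Hence $g$ is an odd trigonometric polynomial of degree less than $2d$, with $g(u+\pi)=-g(u)$. It is increasing on $[-\pi/2,\pi/2]$, and $|g|\le\pi/2$ everywhere. On $[0,1/k]$ we have $ds\le1$, so the integrand is at least $d/3$. This gives $g(1/k)\ge1/(3L^2)$.

Fix an integer $a$ with $A:=a^2/3\ge2+36/\eps_2^2$. With $\mathsf T_j$ the Chebyshev polynomial of degree $j$, let
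\[
\varphi(w)=\mathsf T_{aL}\big(1+g(w/k-1)\big).
\]
For $0\le w\le k$ the argument lies in $[-1,1]$, so $|\varphi(w)|\le1$. For $k+1\le w\le2k$ we get $\varphi(w)\ge A$, because $\mathsf T_j(1+y)\ge1+j^2y$ for $y\ge0$. As a function of $w/k$, $\varphi$ is a trigonometric polynomial of degree at most $4ak/L$ that is bounded by $6^{aL}$. So it has at most $8ak+1$ terms, with $|c_\alpha|\le6^{aL}$ and $|\alpha|\le4a/L$. Since $v\le L^3$, Lemma~\ref{lem:sketch} applies with
\[
B=(8ak+1)\,6^{aL}e^{16a^2L}\ge A.
\]
We have $B\le e^{O(\sqrt k)}$, with an implied constant that depends only on $a$. So $4B2^{-J}\le1/4$ when $C_3$ and $k$ are large.

Let $\phi$ be the mean of this estimator and put $\widetilde\phi=\phi-\phi(0)$. Then $\widetilde\phi(0)=0$ and $|\widetilde\phi|\le2B$. Moreover $|\widetilde\phi(x)|\le3$ if $|x|\le k$, and $\widetilde\phi(x)\ge A-2$ if $|x|>k$. Take $t=\eps_2/\sqrt B$. If $H$ is $k$-local, then~\eqref{eq:taylor} gives
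\[
\sum_x|\widehat U_x|^2\widetilde\phi(x)\le3t^2+2B\cdot t^4/4\le4t^2.
\]
If $H$ is $\eps_2$-far, then $\norm{U_{>k}}_2\ge t\eps_2/2$, and
\[
\sum_x|\widehat U_x|^2\widetilde\phi(x)\ge-3t^2+(A-2)t^2\eps_2^2/4\ge6t^2.
\]
With threshold $\phi(0)+5t^2$, the tester needs $O(B^2/t^4)=\poly(k)e^{O(L)}$ repetitions. If $m<C_3\sqrt k$, take the estimator built for $\lceil C_3\sqrt k\rceil$ clean qubits and apply Fact~\ref{fact:est}$(b)$. The mean is unchanged, so the same $t$ and threshold work with $2^{O(\sqrt k)}$ repetitions.

\textbf{Complexity.} For $m<C_2k\log k$ we have obtained $\poly(k)\exp(O(E_c))$ experiments. Decrease $c$ so that $c\le1/(12C_2)$. Then $E_c\ge k^{1/4}$ in this range, which absorbs the factor $\poly(k)$. For larger $m$, use the tester with $O(1)$ experiments.
\end{proof}

\section{Lower bounds for testing}
\begin{theorem}\label{thm:lower}
Fix $0\le\eps_1<\eps_2<1$. There are $c,C,k_0>0$ such that, for $k\ge k_0$, $n\ge k^3$ and $1\le m\le ck\log k$, every $m$-clean algorithm for Problem~\ref{prob} has total evolution time
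\[
T\ge\exp(cE_C(k,m))\ge\exp(ck^{1/4}).
\]
\end{theorem}

We will apply Lemma~\ref{lem:compare} to a distribution on Paulis multiplied by a function of the weight. The distribution suppresses the frequencies far from $\pi\Z$, and the function suppresses the others.

\subsection{A distribution that hides the weight}
Let $h\ge1$ be an integer, and let $\ell>0$, $0<\alpha_0\le1/h$ and $Q\ge16$. Set
\begin{equation}\label{eq:params}
q=\frac{16Q}{(h\alpha_0)^2},\qquad N=\Big\lceil\frac{256q\ell}h\Big\rceil,\qquad p=\frac\ell{2hN}\le\frac1{512q}.
\end{equation}
Split $n_0=Nh(2h+1)$ qubits into disjoint blocks, with $N$ blocks of each size $j\in[2h]$. Select each block independently with probability $p$, so that $\ell$ blocks are selected on average. Let $\mu$ be the distribution of the union $S$ of the selected blocks. We identify $S$ with the Pauli $Z_S=\prod_{i\in S}Z_i$, and we write $\mu_\alpha(S)=e^{i\alpha|S|}\mu(S)$.

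\begin{lemma}\label{lem:window}
If $\dist(\alpha,\pi\Z)\ge\alpha_0$, then $\norm{\mu_\alpha}_{(q)}\le Q^{-\ell/(1024q)}$.
\end{lemma}
\begin{proof}
Let $\theta=\dist(\alpha,\pi\Z)$ and $j_0=\min\{h,\lfloor\pi/(2\theta)\rfloor\}\ge1$. Then $\pi h\alpha_0/4\le j_0\theta\le\pi/2$, so $|\sin(j_0\alpha)|\ge h\alpha_0/2$. Call a size $j$ \emph{good} if $|\sin(j\alpha)|\ge h\alpha_0/4$, that is, if $q\sin^2(j\alpha)\ge Q$. Since
\[
|\sin(j_0\alpha)|\le|\sin(j\alpha)|+|\sin((j+j_0)\alpha)|,
\]
one of $j$ and $j+j_0$ is good for each $j\in[h]$. Each size lies in at most two of these pairs, so at least $Nh/2$ blocks have good size.

The function $\mu_\alpha$ is the convolution, over all blocks $K$, of $(1-p)\delta_0+pe^{i\alpha|K|}\delta_{Z_K}$. Every factor has norm at most $1$. By Lemma~\ref{lem:twopoint}, those of good size have norm at most $Q^{-p/(256q)}$. The claim follows because $pNh/2=\ell/4$.
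\end{proof}

\subsection{Filters for the remaining frequencies}
For $f\in\ell_1(\Z)$, let $\widehat f(\alpha)=\sum_jf(j)e^{-i\alpha j}$. Let $f_0=\delta_0-\delta_{-2}$. Part $(b)$ below is the dual polynomial for OR of \v{S}palek~\cite{Spa}, in the form given by Bun and Thaler~\cite{BT}.

\begin{lemma}\label{lem:filter}
Let $0<\eta<1$.
\begin{enumerate}
\item[$(a)$] There are $\alpha_0\in(0,1]$ and $f:\Z\to\R$ such that $\norm{f-f_0}_1\le\eta$, and $\widehat f(\alpha)=0$ whenever $\dist(\alpha,\pi\Z)\le\alpha_0$.
\item[$(b)$] There is $b\ge1$ with the following property. For every integer $L\ge1$, there is $f:\Z\to\R$ such that $\norm{f-f_0}_1\le\eta$, $f(j)\ge0$ for $j\ge0$, and $|\widehat f(\alpha)|\le3\cdot4^{-L}$ whenever $\dist(\alpha,\pi\Z)\le1/(bL)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both functions will vanish on odd integers, so $\widehat f$ has period $\pi$ and we only need to consider $\alpha$ near $0$.

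For $(a)$, let $K$ be a real Schwartz function whose Fourier transform $\int K(u)e^{-i\alpha u}du$ is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $0<\gamma\le1$, let $K_\gamma(j)=\gamma K(\gamma j)$. By Poisson summation, $\widehat{K_\gamma}=1$ on $[-\gamma,\gamma]$. Define
\[
f(2j)=f_0(2j)-K_\gamma(j)+K_\gamma(j+1).
\]
Then $\widehat f(\alpha)=(1-e^{2i\alpha})(1-\widehat{K_\gamma}(2\alpha))$, which vanishes for $|\alpha|\le\gamma/2$. Also $\norm{f-f_0}_1\le\gamma\int|K'|$, which is at most $\eta$ for small $\gamma$.

For $(b)$, let $A\ge2$ be an integer, and take the nodes $y_0=1$ and $y_i=Ai^2$ for $i\in[L]$. Let $c_i=\prod_{j\ne i}y_j/(y_j-y_i)$ be the Lagrange weights for extrapolation to $0$, and let
\[
f=\delta_0-\sum_{i=0}^Lc_i\delta_{-2y_i}.
\]
We have $c_0=\prod_{j=1}^L(1-1/(Aj^2))^{-1}\in[1,e^{4/A}]$, and for $i\ge1$,
\[
|c_i|=\frac1{Ai^2-1}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac4{Ai^2}.
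\]
So $\norm{f-f_0}_1\le\eta$ for a large $A$ that depends only on $\eta$. In particular $\norm f_1\le3$. By construction, $f$ is orthogonal to all polynomials of degree at most $L$. Subtracting a Taylor polynomial from $e^{-i\alpha j}$ therefore gives
\[
|\widehat f(\alpha)|\le3\,\frac{(2AL^2|\alpha|)^L}{L!}\le3(2eAL|\alpha|)^L.
\]
Take $b=8eA$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C=24\cdot2048$ and $c\le1/(12C)$, so that $E_C(k,m)\ge k^{1/4}$ for $m\le ck\log k$. Increasing $m$ only enlarges the class of algorithms. We may thus assume that $m\ge k$ if $\eps_1>0$, and that $m\ge\sqrt k$ if $\eps_1=0$. This changes $E_C$ by at most the constant factor $2^C$. Fix $\eta\in(0,1)$ such that $(1-\eta)/(1+\eta)>\eps_2$, and such that $\eta\le\eps_1^2$ if $\eps_1>0$.

\textbf{Parameters.} Set
\[
h=\lceil k/m\rceil\le2\sqrt k,\qquad\ell=\frac k{24h},\qquad Q=2^{2048m/\ell},\qquad v=\frac{mh^2}{16Q}.
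\]
We have $24\le m/\ell\le24(1+m/k)$ and $mh^2\ge k^2/\bar m$. Hence $v=\Omega(2^{-Cm/k}k^2/\bar m)$, which tends to infinity with $k$. Once $\alpha_0$ is chosen, \eqref{eq:params} defines $q$, and
\[
m/q=v\alpha_0^2,\qquad Q^{-\ell/(1024q)}=2^{-2m/q}.
\]
If $\eps_1>0$, then $h=1$, and we take $f$ and $\alpha_0$ from Lemma~\ref{lem:filter}$(a)$. This gives $m/q=\Omega(v)$.

If $\eps_1=0$, we take $f$ from Lemma~\ref{lem:filter}$(b)$ with $L=\max\{h,\lceil v^{1/3}\rceil\}$, and we let $\alpha_0=1/(bL)\le1/h$. Here $L=O(v^{1/3})$. This is clear if $h=1$. If $h>1$, then $m<k$, so $Q=O(1)$, and $h\le2m$ gives $h^3\le2mh^2=O(v)$. Therefore $m/q=v/(bL)^2$ is $\Omega(v^{1/3})$ and is at most $L$.

In both cases,
\begin{equation}\label{eq:both}
m/q=\Omega(E_C(k,m)),\qquad|\widehat f(\alpha)|\le3\cdot2^{-2m/q}\quad\text{if }\dist(\alpha,\pi\Z)\le\alpha_0.
\end{equation}
In particular $q\le m$ for large $k$. So $\mu$ uses $n_0=O(h^2+q\ell h)=O(k^2\log k)$ qubits.

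\textbf{The variance profile.} Let $\nu(w)=\Pr_{S\sim\mu}[|S|=w]$, and let $w_0$ maximize $\nu$. The event $|S|>k/2$ requires more than $6\ell$ selected blocks. Since $\ell\ge\sqrt k/48$, Fact~\ref{fact:tails} bounds its probability by $2^{-6\ell}\le1/(2k)$. It follows that $\nu(w_0)\ge1/k$ and $w_0\le k/2$. Define
\[
r_0(S)=f(|S|-w_0)\,\frac{\mu(S)}{\nu(w_0)}
=\frac1{2\pi\nu(w_0)}\int_{-\pi}^\pi\widehat f(\alpha)e^{-i\alpha w_0}\mu_\alpha(S)\,d\alpha.
\]
For $\alpha$ within $\alpha_0$ of $\pi\Z$, use~\eqref{eq:both} and $\norm{\mu_\alpha}_{(q)}\le1$. For the other $\alpha$, use $|\widehat f|\le3$ and Lemma~\ref{lem:window}. This gives
\begin{equation}\label{eq:small}
\norm{r_0}_{(q)}\le6k\,2^{-2m/q}.
\end{equation}
The mass of $r_0^\pm$ on the sets of size $w$ is at most $f^\pm(w-w_0)$, with equality at $w=w_0$. Hence
\begin{equation}\label{eq:mass}
\norm{r_0^\pm}_1\le1+\eta,\qquad
\sum_{|S|\ge w_0}r_0^+(S)\ge1-\eta,\qquad
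\sum_{|S|\ge w_0}r_0^-(S)\le\eps_1^2.
\end{equation}
For the last bound, the sum is at most $\eta$ if $\eps_1>0$, and it is zero if $\eps_1=0$.

\textbf{The hard Hamiltonians.} To control the operator norm, we spread $r_0$ over anticommuting Paulis. Let $R=3^d$ be the least power of $3$ with $R\ge200(n_0+1)/\eta^2$. As in~\cite{JKMN}, put a new qubit at each internal node of a complete ternary tree of depth $d$, and label the three edges below each node by $X,Y,Z$. The root-to-leaf paths give $R$ Paulis of weight $d$. Any two of them anticommute, because they agree above the node where the paths split, differ at that node, and have disjoint supports below it.

Since $d=O(\log k)$ and $w_0\le k/2$, we can tensor them all with one fixed $Z$-string on further qubits, so that they become anticommuting Paulis $\Gamma_1,\dots,\Gamma_R$ of weight exactly $k+1-w_0$. Then $\Gamma_j\otimes Z_S$ has weight greater than $k$ if and only if $|S|\ge w_0$. We have used $O(k^2\log k)\le n$ qubits, and we act trivially on the rest.

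Let
\[
r(\Gamma_j\otimes Z_S)=\frac{r_0(S)}{(1+\eta)^2R},
\]
let $r$ vanish on all other Paulis, and define $H^\pm$ as in Lemma~\ref{lem:compare}. These Hamiltonians are traceless. The function $r$ is the convolution of $r_0$ with a function of $\ell_1$-norm at most $1$, so~\eqref{eq:small} also holds for $r$.

Fix a computational basis state of the $n_0$ qubits. On it, $H^\pm$ acts as $\sum_jG_j\Gamma_j$, which has operator norm $(\sum_jG_j^2)^{1/2}$. The $G_j$ are independent centered Gaussians with a common variance, which is at most $1/((1+\eta)R)$ by~\eqref{eq:mass}. Fact~\ref{fact:tails} and a union bound give
\[
\Pr[\norm{H^\pm}_\op>1]\le2^{n_0}e^{-R\eta^2/8}\le0.01.
\]
Next, $\norm{H^\pm_{>k}}_2^2$ is a weighted sum of independent squared Gaussians in which every weight appears $R$ times. Its variance is thus at most $2/R$ times the square of its mean. By Chebyshev's inequality, it lies within a factor $1\pm\eta$ of its mean except with probability $0.01$. In that case~\eqref{eq:mass} gives
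\[
\norm{H^-_{>k}}_2\le\eps_1,\qquad\norm{H^+_{>k}}_2\ge\frac{1-\eta}{1+\eta}>\eps_2.
\]

\textbf{Conclusion.} With probability at least $0.98$, $H^-$ is a valid input that must be accepted. With probability at least $0.98$, $H^+$ is a valid input that must be rejected. For a correct tester, Lemma~\ref{lem:compare} and~\eqref{eq:small} therefore give
\[
\frac14\le\E\,a(H^-)-\E\,a(H^+)\le12k\,T^2\,2^{-m/q}.
\]
So $T^2\ge2^{m/q}/(48k)$. By~\eqref{eq:both} and $E_C\ge k^{1/4}$, the theorem follows for small enough $c$ and large enough $k_0$.
\end{proof}

\end{document}
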